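\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\xa}{x^{\mathrm a}}
\newcommand{\xb}{x_{\mathrm b}}
\newcommand{\Pa}{P^{\mathrm a}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Minimax Optimality of the Ensemble Kalman Smoother among Adjoint-Free Methods for Linear Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ensemble smoothers need only forward runs of a model, and not its adjoint. We determine what this restriction costs in linear Gaussian systems. Let $D$ be the number of degrees of freedom for signal, summed over the assimilation window. With $N\ge C_0(D+1)$ members, the unmodified ensemble Kalman smoother (EnKS) reproduces every linear functional of the Kalman smoother mean with mean square error at most $C(D+1)/N$ times its posterior variance. The error is averaged over the data, and an event of probability exponentially small in $N$ is excluded. The constants are universal, and nothing is assumed about stability, observability or dimension. In the worst case, no adaptive randomized algorithm with as many forward model steps does better. For the relative squared error capped at one, the minimax risk over systems with at most $D\ge1$ degrees of freedom is of order $\min\{1,D/N\}$. It equals $(1+o(1))D/N$ when $1\ll D\ll N$, and the EnKS attains it. For nonlinear 4DVAR, we deduce an error bound for the Levenberg--Marquardt method with the EnKS as linear solver, valid where the exact iteration contracts. We also exhibit smooth nonlinear models with $D<1$ on which every adjoint-free algorithm needs a number of runs proportional to the state dimension.
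\end{abstract}

\section{Introduction}

Four-dimensional variational data assimilation (4DVAR) estimates the trajectory of a system by solving a least squares problem. The gradient of the cost function comes from the adjoint of the model, which can be hard to write and to maintain. The ensemble Kalman smoother (EnKS) \cite{EvL} only runs the model forward. For this reason it was proposed in \cite{MBG} as the linear solver in the Levenberg--Marquardt (LM) method for weak-constraint 4DVAR. Bergou, Gratton and Mandel \cite{BGM} proved that the EnKS converges to the Kalman smoother, and that the resulting EnKS-4DVAR iterates converge to the LM iterates. In their limits the system is fixed, the ensemble size $N$ tends to infinity, and no rate is given.

The purpose of this paper is to answer two questions that these limits leave open. How many members does the EnKS need when the state is large, the window is long and the dynamics are unstable? Could some other use of the same forward runs do better?

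Most quantitative results concern the ensemble Kalman filter. Large-ensemble convergence was established in \cite{MCB,LMT}, and for square root filters in \cite{KM}. Nonasymptotic bounds in terms of effective dimensions were given for one update in \cite{AS}, and for several cycles with an added resampling step in \cite{ABS}. Del Moral, Nasri and R\'emillard \cite{DNR} treat the sample covariance as a Riccati recursion with noncentral Wishart perturbations, and obtain time-uniform bounds when $N$ exceeds the state dimension. Cheng, Sanz-Alonso and Waniorek \cite{CSW} obtain time-uniform bounds with smaller ensembles, for square root filters and hyperbolic detectable systems without model error. The error constants in these multi-step results depend on the system. A smoother faces a further difficulty: it keeps updating old states, and spurious correlations accumulate in them \cite{RBMM}. Hotta and Ota \cite{HO} showed that one ensemble transform analysis extracts fewer than $N$ degrees of freedom for signal, and argued that $N$ should grow in proportion to this quantity. In numerical linear algebra, lower bounds are known for solving linear systems and least squares problems without the transpose \cite{DEM,HHT}. We are not aware of a result comparing the EnKS with all adjoint-free methods.

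In this paper, we show that one number answers both questions for linear Gaussian systems. It is the sum $D=\sum_i\tr(H_iK_i)$ of the degrees of freedom for signal of the exact Kalman filter over the window. Errors are measured one linear functional at a time, in units of its posterior variance, and averaged over the data.
\begin{enumerate}
\item If $N\ge C_0d$, where $d=D+1$, then outside an event of probability $3e^{-cN}$ the mean square error of the EnKS is at most
\[
\frac dN\Bigl(1+\frac{C}{\sqrt d}+C\sqrt{\frac dN}\Bigr)
\]
(Theorem \ref{thm:upper}). The constants are universal. In particular, if the number of observations per step is bounded, then an ensemble proportional to the window length suffices, however fast the dynamics amplify perturbations.
\item Fix a window length $k$ and an integer $p\ge1$. Every algorithm that makes at most $kN$ forward model steps has error at least $p^2/((p+2)(N+4p))$ on some system with $D\le p$, up to an arbitrarily small amount (Theorem \ref{thm:lower}). This remains true when the loss is capped at one. For the capped loss, the EnKS is therefore minimax optimal up to a universal factor, and the factor tends to one when $1\ll D\ll N$ (Corollary \ref{cor:minimax}).
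\end{enumerate}
The first bound depends on the window through $D$, so it does not replace the time-uniform filter bounds above, which use additional structure. For nonlinear models we obtain a bound for LM iterations where the exact iteration contracts (Corollary \ref{cor:LM}). We also show that $D$ alone no longer determines the cost (Theorem \ref{thm:nonlinear}).

The upper bound rests on an exact identity. The EnKS performs Gaussian conditioning with respect to a random joint covariance of the trajectory and all the data, and this covariance is the final value of a matrix martingale that starts at the true one. The smoother is thus a randomized Cholesky factorization, like the algorithm of Kyng and Sachdeva \cite{KS} for graph Laplacians, from whom we take the idea of following the whole factorization as one martingale. We control it by the variational method of \cite{CG,Zh}. The lower bound embeds least squares regression with a random design, whose minimax risk is studied in \cite{Mo}. The regression is split among the time steps by additive secret sharing.

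Section \ref{sec:prelim} collects three lemmas, and Section \ref{sec:problem} states the problem. Section \ref{sec:smoothing} analyzes the EnKS. Section \ref{sec:lower} proves its optimality, and Section \ref{sec:4dvar} turns to nonlinear 4DVAR.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean or spectral norm, $|\cdot|_F$ for the Frobenius norm, $|x|_A^2=x^\T Ax$, and $\|X\|_q=(E|X|^q)^{1/q}$. The order of symmetric matrices is denoted by $\preceq$. The letters $C$, $C_0$ and $c$ denote positive universal constants, which we do not optimize; $C$ and $c$ may change from line to line. We use the Burkholder--Davis--Gundy (BDG) inequality for continuous vector martingales started at zero,
\[
\bigl\|\sup_t|Z(t)|\bigr\|_q\le C_q\bigl\|(\tr\langle Z\rangle_\infty)^{1/2}\bigr\|_q ,
\]
whose constant does not depend on the dimension \cite{MR}.

\begin{lemma}\label{lem:pac}
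Let $\Xi(t)$, $0\le t\le T$, be a continuous matrix martingale with $\Xi(0)=0$. Suppose that for all vectors $u,w$,
\[
\langle u^\T\Xi w\rangle_t=\int_0^t(u^\T Fu)(w^\T Pw)\,ds,
\]
where $F$ and $P$ are positive semidefinite processes. Suppose also that, for constants $d,\alpha_1,\alpha_2>0$, almost surely
\[
\sup_t\Bigl(|P(t)|+\frac{\tr P(t)}d\Bigr)\le\alpha_1,\qquad
\Bigl|\int_0^TF\,ds\Bigr|+\frac1d\int_0^T\tr F\,ds\le\alpha_2 .
\]
Then $\PP\bigl(\sup_t|\Xi(t)|>\sqrt{2\alpha_1\alpha_2(d+s)}\bigr)\le e^{-s}$ for every $s>0$.
\end{lemma}

\begin{proof}
Fix $\lambda>0$ and put $\phi_t(u,w)=\lambda u^\T\Xi(t)w-\frac12\lambda^2\langle u^\T\Xi w\rangle_t$. Let $\pi$ be the law of two independent $N(0,I/d)$ vectors. Then $\int e^{\phi_t}d\pi$ is a nonnegative supermartingale that starts at one. With probability at least $1-e^{-s}$, it never exceeds $e^s$.

For unit vectors $u_0,w_0$, let $\pi'$ be $\pi$ translated by $(u_0,w_0)$. Its relative entropy with respect to $\pi$ is $d$. On the event above, Jensen's inequality gives $\int\phi_t\,d\pi'\le d+s$ for all $t,u_0,w_0$. The $\pi'$-mean of $u^\T\Xi w$ is $u_0^\T\Xi w_0$. The $\pi'$-mean of its quadratic variation is
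\[
\int_0^t(u_0^\T Fu_0+\tr F/d)(w_0^\T Pw_0+\tr P/d)\,ds\le\alpha_1\alpha_2 .
\]
Hence $\lambda|\Xi(t)|\le\frac12\lambda^2\alpha_1\alpha_2+d+s$. Take $\lambda^2=2(d+s)/(\alpha_1\alpha_2)$.
\end{proof}

The next two lemmas are standard tools for adaptive algorithms; see \cite{TWW} and \cite{BHSW}, respectively.

\begin{lemma}\label{lem:adaptive}
Apply a bounded number of linear measurements to a Gaussian vector $G$. Let each be a measurable function of the earlier results and of a random element independent of $G$. Given this element and all the results, $G$ has the Gaussian law it would have if the same measurements had been fixed in advance.
\end{lemma}

\begin{proof}
Given the past, $G$ is Gaussian and the next measurement is fixed. The claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:rotation}
Let $\mathcal M$ be a random continuous map on $\R^m$ such that $\mathcal M\circ U$ has the law of $\mathcal M$ for every orthogonal $U$. Choose orthonormal vectors $u_1,\dots,u_l$ successively, each as a measurable function of the restriction of $\mathcal M$ to the span of the earlier ones. Then $t\mapsto\mathcal M(\sum_jt_ju_j)$ has the law of the restriction of $\mathcal M$ to $\R^l\times\{0\}$.
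\end{lemma}

\begin{proof}
Suppose that $U_j$ is orthogonal with first columns $u_1,\dots,u_j$, that it is determined by the first $j$ steps, and that $\mathcal M\circ U_j$ has the law of $\mathcal M$. Given its restriction to $\R^j\times\{0\}$, the law of $\mathcal M\circ U_j$ is invariant under the orthogonal maps that fix this subspace pointwise. Choose such a map $O$, as a function of the restriction, so that column $j+1$ of $U_jO$ is $u_{j+1}$. Then $U_{j+1}=U_jO$ continues the induction.
\end{proof}

\section{The data assimilation problem}\label{sec:problem}

We consider states $X_i\in\R^m$ and observations $Y_i\in\R^{p_i}$ related by
\begin{equation}\label{eq:system}
X_0\sim N(\xb,B),\qquad X_i=\mathcal M_i(X_{i-1})+\mu_i+V_i,\qquad Y_i=\mathcal H_i(X_i)+W_i,
\end{equation}
for $i=1,\dots,k$. Here $X_0$, $V_i\sim N(0,Q_i)$ and $W_i\sim N(0,R_i)$ are independent, and $B,Q_i,R_i$ are positive definite. The observed value of $Y_i$ is $y_i$, and $p=\sum_ip_i$. Until Section \ref{sec:4dvar}, the operators are arbitrary matrices $M_i$ and $H_i$.

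The composite state $X_{0:i}$ stacks $X_0,\dots,X_i$. It satisfies
\[
X_{0:i}=\tilde M_iX_{0:i-1}+J_i(\mu_i+V_i),\qquad Y_i=\tilde H_iX_{0:i}+W_i .
\]
Here $\tilde M_i$ appends $M_iX_{i-1}$ to $X_{0:i-1}$, $J_i$ is the injection into the last block, and $\tilde H_i=[0,\dots,0,H_i]$. The law of $X_{0:k}$ given all the data is $N(\xa,\Pa)$, and $\xa$ is the solution of linear weak-constraint 4DVAR.

\begin{definition}
A \emph{quantity of interest} is a linear functional $f^\T X_{0:k}$ with $f\ne0$. Its posterior variance is $v=f^\T\Pa f$.
\end{definition}

\section{Kalman smoothing}\label{sec:smoothing}

\subsection{Kalman smoother}

The Kalman smoother \cite{AM} starts from $x_{0|0}=\xb$ and $P_{0|0}=B$. It computes the mean and the covariance of the composite state by
\begin{align*}
x_{i|i-1}&=\tilde M_ix_{i-1|i-1}+J_i\mu_i,&
P_{i|i-1}&=\tilde M_iP_{i-1|i-1}\tilde M_i^\T+J_iQ_iJ_i^\T,\\
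S_i&=\tilde H_iP_{i|i-1}\tilde H_i^\T+R_i,&K_i&=P_{i|i-1}\tilde H_i^\T S_i^{-1},\\
x_{i|i}&=x_{i|i-1}+K_i(y_i-\tilde H_ix_{i|i-1}),&P_{i|i}&=(I-K_i\tilde H_i)P_{i|i-1},
\end{align*}
and ends with $\xa=x_{k|k}$ and $\Pa=P_{k|k}$. Let $\eta\in\R^p$ stack the standardized innovations $\eta_i=S_i^{-1/2}(y_i-\tilde H_ix_{i|i-1})$. If the data are drawn from \eqref{eq:system}, then $\eta\sim N(0,I)$, and $\eta$ is independent of $X_{0:k}-\xa$. For any data, $|\eta|^2$ is the minimum of the 4DVAR cost \eqref{eq:cost}.

\begin{definition}
The \emph{total number of degrees of freedom for signal} is
\[
D=\sum_{i=1}^k\tr(\tilde H_iK_i)=p-\sum_{i=1}^k\tr(S_i^{-1}R_i).
\]
We write $d=D+1$.
\end{definition}

Clearly $D\le p$. Since $1-1/x\le\log x$, we also have $D\le\sum_i\log\det(S_iR_i^{-1})$, which is twice the mutual information between the trajectory and the data. Thus weak observations count for little, and an observation of any accuracy counts for at most one.

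\subsection{Ensemble Kalman smoother}

We study the algorithm of \cite{EvL,BGM}, without inflation, localization or resampling.

\begin{algorithm}[EnKS]\label{alg:enks}
Draw $X_{0|0}^n\sim N(\xb,B)$ for $n=1,\dots,N$. For $i=1,\dots,k$, set
\begin{align*}
X_{i|i-1}^n&=\tilde M_iX_{i-1|i-1}^n+J_i(\mu_i+V_i^n),&V_i^n&\sim N(0,Q_i),\\
X_{i|i}^n&=X_{i|i-1}^n+\hat K_i(y_i-W_i^n-\tilde H_iX_{i|i-1}^n),&W_i^n&\sim N(0,R_i).
\end{align*}
Here $\hat S_i=\tilde H_i\hat P_i\tilde H_i^\T+R_i$ and $\hat K_i=\hat P_i\tilde H_i^\T\hat S_i^{-1}$, and $\hat P_i$ is the sample covariance of $[X_{i|i-1}^n]_{n=1}^N$ with divisor $\nu=N-1$. All draws are independent of each other and of the system. Return the sample mean $\bar X$ and the sample covariance $P^N$ of $[X_{k|k}^n]_{n=1}^N$.
\end{algorithm}

Fix an $N\times\nu$ matrix $U$ whose columns are orthonormal and orthogonal to $(1,\dots,1)^\T$. The anomaly matrix of an ensemble is $A=\nu^{-1/2}[X^1,\dots,X^N]U$, so that its sample covariance is $AA^\T$. The anomalies satisfy
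\begin{equation}\label{eq:anom}
\begin{aligned}
A_{0|0}&=\nu^{-1/2}B^{1/2}G_0,\\
A_{i|i-1}&=\tilde M_iA_{i-1|i-1}+\nu^{-1/2}J_iQ_i^{1/2}G_{2i-1},\\
A_{i|i}&=(I-\hat K_i\tilde H_i)A_{i|i-1}-\nu^{-1/2}\hat K_iR_i^{1/2}G_{2i}.
\end{aligned}
\end{equation}
The $G_l$ are independent standard Gaussian matrices with $\nu$ columns. They are independent of the sample means of the draws. Let $\mathcal A$ be the $\sigma$-field they generate. The gains are $\mathcal A$-measurable and do not depend on the data. Since $|\hat S_i^{-1}|\le|R_i^{-1}|$, the anomalies and the gains have finite moments of all orders. Let $\hat x$ be the result of the Kalman mean recursion with $\hat K_i$ in place of $K_i$.

\subsection{The EnKS as a random Cholesky factorization}

Fix $f$ and scale it so that $v=1$. Put $g=f^\T(X_{0:k}-\xa)$. The vector $(\eta,g)\in\R^{p+1}$ has covariance $I$, and we work in its coordinates. The space $\R^{p+1}$ has $k$ blocks for $\eta_1,\dots,\eta_k$, with injections $E_i$, followed by one coordinate for $g$. For a symmetric matrix on this space, the subscript $o$ denotes the leading $p\times p$ block and $g$ the last diagonal entry. For a rectangular factor, they denote the first $p$ rows and the last row.

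Let $\Psi_k$ have last row $f^\T$ and all other rows zero. Backwards in $i$, define
\[
\Gamma_i=E_iS_i^{-1/2}-\Psi_iK_i,\qquad
\Psi_i^-=\Psi_i+\Gamma_i\tilde H_i,\qquad
\Psi_{i-1}=\Psi_i^-\tilde M_i .
\]
These matrices are deterministic. By induction, the rows of $\Psi_i$ in blocks $1,\dots,i$ vanish, and its first $p$ rows do not depend on $f$. Set
\[
L_i=\Gamma_i+\Psi_i\hat K_i=E_iS_i^{-1/2}+\Psi_i(\hat K_i-K_i),
\]
\begin{equation}\label{eq:Sigmahat}
\hat\Sigma=\sum_{i=1}^kL_i\hat S_iL_i^\T+\Psi_kP^N\Psi_k^\T
=\begin{bmatrix}\hat\Sigma_o&h\\h^\T&\hat\Sigma_g\end{bmatrix}.
\end{equation}

\begin{lemma}\label{lem:identity}
The matrix $\hat\Sigma_o$ is invertible. With $w=\hat\Sigma_o^{-1}h$,
\begin{equation}\label{eq:identity}
f^\T(\hat x-\xa)=w^\T\eta,\qquad f^\T P^Nf=\hat\Sigma_g-h^\T\hat\Sigma_o^{-1}h .
\end{equation}
Given $\mathcal A$ and the data, $f^\T(\bar X-\hat x)$ has mean zero and variance $(1+|w|^2)/N$. Moreover, $I=\sum_{l=0}^{2k}\Sigma^{(l)}$, where
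\[
\Sigma^{(0)}=\Psi_0B\Psi_0^\T,\qquad
\Sigma^{(2i-1)}=(\Psi_i^-J_i)Q_i(\Psi_i^-J_i)^\T,\qquad
\Sigma^{(2i)}=\Gamma_iR_i\Gamma_i^\T .
\]
\end{lemma}

\begin{proof}
Run the mean recursion with gains $\hat K_i$ on data drawn from the system. Its errors $e$ and innovations $r_i$ satisfy $e_{0|0}=X_0-\xb$ and
\begin{equation}\label{eq:error}
e_{i|i-1}=\tilde M_ie_{i-1|i-1}+J_iV_i,\qquad
r_i=\tilde H_ie_{i|i-1}+W_i,\qquad
e_{i|i}=e_{i|i-1}-\hat K_ir_i .
\end{equation}
The definitions give
\begin{equation}\label{eq:step}
\Psi_i^-e_{i|i-1}+\Gamma_iW_i=\Psi_ie_{i|i}+L_ir_i,
\end{equation}
and also $\Psi_i^-e_{i|i-1}=\Psi_{i-1}e_{i-1|i-1}+\Psi_i^-J_iV_i$. Summing over $i$, we obtain
\[
\Psi_0(X_0-\xb)+\sum_i(\Psi_i^-J_iV_i+\Gamma_iW_i)=\sum_iL_ir_i+\Psi_ke_{k|k}.
\]
This holds for any gains, and the left side does not depend on them. For the exact gains, the right side is $(\eta,g)$. Taking covariances on the left gives $I=\sum_l\Sigma^{(l)}$.

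Now use the ensemble gains, and put $L=[L_1,\dots,L_k]$. Then $\eta=L_or$ and $g=L_gr+f^\T e_{k|k}$. The matrix $L_o$ is block lower triangular with diagonal blocks $S_i^{-1/2}$, so it is invertible. With $\hat S=\operatorname{diag}(\hat S_i)$, we have $\hat\Sigma_o=L_o\hat SL_o^\T$ and $h=L_o\hat SL_g^\T$. Therefore $w^\T=L_gL_o^{-1}$, and
\[
f^\T(\hat x-\xa)=g-f^\T e_{k|k}=L_gr=w^\T\eta .
\]
Both ends are affine in the data, so the identity holds for all data. The second identity in \eqref{eq:identity} follows from $h^\T\hat\Sigma_o^{-1}h=L_g\hat SL_g^\T$.

Finally, $\bar X-\hat x$ is produced by \eqref{eq:error} when the noises are replaced by the centered sample means of the draws. These have covariances $B/N$, $Q_i/N$ and $R_i/N$. Given $\mathcal A$, the variance of $f^\T e_{k|k}=g-w^\T\eta$ is $1+|w|^2$, which proves the remaining claim.
\end{proof}

To study $\hat\Sigma$, we reveal the random draws continuously. Let $T=2k+1$. For $0\le l\le 2k$, let $G_l$ consist of the required rows of the increment over $[l,l+1]$ of a standard matrix Brownian motion $\omega$. On \emph{stage} $l$, that is, for $l\le t<l+1$, define
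\[
A(t)=A(l)+\nu^{-1/2}\Phi(t)\,(\omega(t)-\omega(l)),
\]
with the following initial values and coefficients.
\[
\begin{array}{c|ccc}
l&A(l)&\Phi&\text{limit of $A(t)$ as $t\uparrow l+1$}\\\hline
0&0&\Psi_0B^{1/2}&\Psi_0A_{0|0}\\
2i-1&\Psi_{i-1}A_{i-1|i-1}&\Psi_i^-J_iQ_i^{1/2}&\Psi_i^-A_{i|i-1}\\
2i&\Psi_i(I-\hat K_i\tilde H_i)A_{i|i-1}&-\Psi_i\hat K_iR_i^{1/2}&\Psi_iA_{i|i}
\end{array}
\]
The last column follows from \eqref{eq:anom}. We extend the last stage to $t=T$ by continuity. Let $t^+$ be the right end of the stage containing $t$, and let $i(t)=\lfloor t/2\rfloor$. Put $P(t)=A(t)A(t)^\T$, $F(t)=\Phi(t)\Phi(t)^\T$, and
\begin{equation}\label{eq:Sigmat}
\hat\Sigma(t)=\sum_{j\le i(t)}L_j\hat S_jL_j^\T+P(t)+(t^+-t)F(t)+\sum_{l\ge t^+}\Sigma^{(l)} .
\end{equation}
The terms account for the data already assimilated, the current ensemble, and the noise not yet drawn. All of them are positive semidefinite. We write $h(t)$ for the off-diagonal column of $\hat\Sigma(t)$, as in \eqref{eq:Sigmahat}.

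\begin{lemma}\label{lem:martingale}
We have $\hat\Sigma(T)=\hat\Sigma$ and
\[
\hat\Sigma(t)=I+\Xi(t)+\Xi(t)^\T,\qquad\Xi(t)=\nu^{-1/2}\int_0^t\Phi\,d\omega\,A^\T .
\]
In particular, $\hat\Sigma(t)$ is a continuous martingale, and $E\hat\Sigma=I$.
\end{lemma}

\begin{proof}
The values at $0$ and $T$ follow from Lemma \ref{lem:identity} and \eqref{eq:Sigmahat}. Inside a stage, It\^o's formula gives $dP=d\Xi+d\Xi^\T+F\,dt$, and the drift cancels against the third term of \eqref{eq:Sigmat}. At odd times, $A$ is continuous and $F=\Sigma^{(2i-1)}$, so $\hat\Sigma(t)$ does not jump. Continuity at $t=2i$ is the identity
\begin{multline*}
\Psi_i^-\hat P_i(\Psi_i^-)^\T+\Gamma_iR_i\Gamma_i^\T\\
=\Psi_i\bigl[(I-\hat K_i\tilde H_i)\hat P_i(I-\hat K_i\tilde H_i)^\T+\hat K_iR_i\hat K_i^\T\bigr]\Psi_i^\T+L_i\hat S_iL_i^\T .
\end{multline*}
To verify it, fix $\hat P_i$ and take covariances in \eqref{eq:step} for independent $e_{i|i-1}\sim N(0,\hat P_i)$ and $W_i\sim N(0,R_i)$. For this law $\hat K_i$ is the exact gain, so $e_{i|i}$ and $r_i$ are uncorrelated.
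\end{proof}

\subsection{Convergence of the EnKS}

Let $\Phi^\circ$ and $F^\circ$ be the deterministic matrices obtained from $\Phi$ and $F$ by replacing $\hat K_i$ with $K_i$. Put $\Delta_j=\Psi_j(\hat K_j-K_j)\hat S_j^{1/2}$. For $\star\in\{o,g\}$, define
\begin{align*}
b_\star(t)&=\int_0^t\tr F^\circ_\star\,ds,&
\delta_\star(t)&=\int_0^{t^+}|\tr F_\star-\tr F_\star^\circ|\,ds,\\
\rho_\star(t)&=\sum_{j\le i(t)}|(\Delta_j)_\star|_F^2,&
z_\star(t)&=\tr(\hat\Sigma(t)-I)_\star .
\end{align*}
The next lemma holds pathwise. It is the point at which all features of the system other than $D$ disappear.

\begin{lemma}\label{lem:pathwise}
For $0\le t\le T$ and $\star\in\{o,g\}$:
\begin{enumerate}
\item[(a)] $b_o(T)=D$ and $b_g(T)=1$.
\item[(b)] $\tr P_\star(t)+(t^+-t)\tr F_\star(t)+\rho_\star(t)\le b_\star(t^+)+z_\star(t)$.
\item[(c)] $\tr P_\star(t)\le b_\star(t)+\delta_\star(t)+z_\star(t)$ and $\delta_\star(t)\le2\sqrt{b_\star(T)\rho_\star(t)}+\rho_\star(t)$.
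\item[(d)] $\int_0^tF\,ds\preceq2I+2\hat\Sigma(t)$.
\item[(e)] If $|\hat\Sigma_o(t)-I|\le\frac12$, then $\rho_o(t)\le|\hat\Sigma_o(t)-I|_F^2$ and $\rho_g(t)\le2|h(t)|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
On stages $0$ and $2i-1$, we have $F=F^\circ=\Sigma^{(l)}$. Put $\alpha_{i,o}=\tr(S_i^{-1}R_i)$ and $\alpha_{i,g}=0$. Since $\Psi_i$ vanishes in block $i$ and $\hat S_i\succeq R_i$,
\[
\tr\Sigma^{(2i)}_\star=\alpha_{i,\star}+\tr F_\star^\circ(2i),\qquad
\tr(L_i\hat S_iL_i^\T)_\star\ge\alpha_{i,\star}+|(\Delta_i)_\star|_F^2 .
\]
The first relation and $I=\sum_l\Sigma^{(l)}$ give $\tr I_\star=b_\star(T)+\sum_i\alpha_{i,\star}$, which is (a). Take the trace of the $\star$ block of \eqref{eq:Sigmat}, use both relations, and subtract $\tr I_\star$. This gives (b).

The first part of (c) follows from (b), because $b_\star(t^+)=b_\star(t)+(t^+-t)\tr F_\star^\circ(t)$. On stage $2j$, we have $|\Phi_\star-\Phi_\star^\circ|_F\le|(\Delta_j)_\star|_F$, again because $R_j\preceq\hat S_j$. Expanding $|\Phi_\star|_F^2$ about $\Phi^\circ_\star$ and using the Cauchy--Schwarz inequality gives the second part.

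For (d), use $\Psi_j\hat K_j=L_j-\Gamma_j$. It implies $F(2j)\preceq2\Sigma^{(2j)}+2L_j\hat S_jL_j^\T$. Sum over the stages up to the one containing $t$.

For (e), note that all terms of \eqref{eq:Sigmat} outside the first sum vanish in the rows and columns of blocks $1,\dots,i(t)$. Hence $\hat\Sigma(t)=\Lambda\Lambda^\T$ for a block lower triangular $\Lambda$ whose first $i(t)$ block columns are $L_j\hat S_j^{1/2}$. The part of block column $j$ below the diagonal is $\Delta_j$. Each diagonal block satisfies $|\Lambda_{jj}|_F^2-p_j-\log\det(\Lambda_{jj}\Lambda_{jj}^\T)\ge0$. Therefore
\[
\rho_o(t)\le\tr\hat\Sigma_o(t)-p-\log\det\hat\Sigma_o(t)\le|\hat\Sigma_o(t)-I|_F^2,
\]
where we used $x-1-\log x\le(x-1)^2$ for $x\ge\frac12$. The first $p$ entries of the last row of $\Lambda$ have squared norm $h(t)^\T\hat\Sigma_o(t)^{-1}h(t)\le2|h(t)|^2$, and this bounds $\rho_g(t)$.
\end{proof}

Let $\theta$ be the first time at which $|\hat\Sigma_o(t)-I|\ge\frac12$ or $|z_o(t)|\ge d$. Let $\Omega_0$ be the event that there is no such time in $[0,T]$, and put $\theta=T$ on $\Omega_0$. Define
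\[
z_o^*=\sup_{t\le\theta}|z_o(t)|,\qquad z_g^*=\sup_{t\le T}|z_g(t)|,\qquad Z=1+z_g^*,\qquad\varepsilon=\sqrt{d/\nu}.
\]
For $t\le\theta$, formula \eqref{eq:Sigmat} and Lemma \ref{lem:pathwise}(a)--(d) give
\begin{equation}\label{eq:crude-o}
|P_o(t)|\le\tfrac32,\quad\tr P_o(t)+\rho_o(t)\le2d,\quad
\Bigl|\int_0^\theta F_o\,ds\Bigr|\le5,\quad\int_0^\theta\tr F_o\,ds\le6d .
\end{equation}
The last bound holds because the integral is at most $D+\delta_o(\theta)\le(3+2\sqrt2)d$. Without any stopping, we also have
\begin{equation}\label{eq:crude-g}
P_g(t)\le\hat\Sigma_g(t)\le Z,\qquad\int_0^TF_g\,ds\le4Z .
\end{equation}

\begin{lemma}\label{lem:moments}
If $N\ge C_0d$, then $\PP(\Omega_0^c)\le3e^{-cN}$, $\|z_g^*\|_4\le C\nu^{-1/2}$, and
\[
\|\hat\Sigma_o(\theta)-I\|_2+\|z_o^*\|_2+\|h(\theta)\|_4+\|\delta_g(\theta)\|_2+d^{-1}\|\delta_o(\theta)\|_2\le C\varepsilon .
\]
\end{lemma}

\begin{proof}
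Let $\Xi_o$ be the leading $p\times p$ block of $\Xi$. The quadratic variation of $u^\T\Xi_ow$ has density $\nu^{-1}(u^\T F_ou)(w^\T P_ow)$. By \eqref{eq:crude-o}, Lemma \ref{lem:pac} applies to $\Xi_o$ stopped at $\theta$, with $\alpha_1=7/2$ and $\alpha_2=11/\nu$. Thus
\begin{equation}\label{eq:tail}
\PP\Bigl(\sup_{t\le\theta}|\hat\Sigma_o(t)-I|>18\sqrt{(d+s)/\nu}\Bigr)\le e^{-s}.
\end{equation}
Integrating this tail bounds $\|\hat\Sigma_o(\theta)-I\|_2$. Next,
\[
\langle z_o\rangle_\theta=\frac4\nu\int_0^\theta\tr(P_oF_o)\,ds\le\frac{36d}\nu .
\]
Hence $\|z_o^*\|_2\le C\varepsilon$, and the exponential martingale inequality gives $\PP(z_o^*\ge d)\le2e^{-d\nu/72}$. If $\nu\ge3000d$, take $s=\nu/3000$ in \eqref{eq:tail}. The threshold there is then below $\frac12$, and the bound on $\PP(\Omega_0^c)$ follows.

By \eqref{eq:crude-g}, $\langle z_g\rangle_T=4\nu^{-1}\int_0^TP_gF_g\,ds\le16Z^2/\nu$. BDG gives
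\[
\|z_g^*\|_4\le C\nu^{-1/2}(1+\|z_g^*\|_4).
\]
The norm is finite, so for large $C_0$ we get $\|z_g^*\|_4\le C\nu^{-1/2}$ and $\|Z\|_4\le C$.

Since $dh=\nu^{-1/2}(\Phi_o\,d\omega\,A_g^\T+A_o\,d\omega^\T\Phi_g^\T)$,
\begin{equation}\label{eq:qvh}
\nu\tr\langle h\rangle_\theta=\int_0^\theta\bigl[P_g\tr F_o+F_g\tr P_o+2(\Phi_o\Phi_g^\T)^\T(A_oA_g^\T)\bigr]\,ds .
\end{equation}
The last term of the integrand is at most the sum of the first two. So \eqref{eq:qvh} is at most $28dZ$, and BDG gives $\|h(\theta)\|_4\le C\varepsilon$. By Lemma \ref{lem:pathwise}(c) and (e), $\delta_g(\theta)\le C(|h(\theta)|+|h(\theta)|^2)$, which bounds $\|\delta_g(\theta)\|_2$.

Finally, Lemma \ref{lem:pathwise}(e) and the It\^o isometry give
\[
E\rho_o(\theta)\le4E|\Xi_o(\theta)|_F^2=\frac4\nu E\int_0^\theta\tr P_o\tr F_o\,ds\le\frac{48d^2}\nu .
\]
Since $\rho_o(\theta)\le2d$, Lemma \ref{lem:pathwise}(c) gives $\delta_o(\theta)\le4\sqrt{d\rho_o(\theta)}$. Hence $\|\delta_o(\theta)\|_2\le Cd\varepsilon$.
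\end{proof}

\begin{theorem}\label{thm:upper}
There are universal constants $C_0,C,c$ with the following property. Consider any linear system \eqref{eq:system}, and let $N\ge C_0d$, where $d=D+1$. There is an event $\Omega\in\mathcal A$, which depends neither on the data nor on $f$, such that $\PP(\Omega)\ge1-3e^{-cN}$ and the following hold for every $f\neq0$.
\begin{enumerate}
\item[(a)] If the data are drawn from the system, then
\[
E\bigl[(f^\T(\bar X-\xa))^2\,1_\Omega\bigr]\le v\,\frac dN\Bigl(1+\frac C{\sqrt d}+C\sqrt{\frac dN}\Bigr).
\]
\item[(b)] For any fixed data, $E\bigl[(f^\T(\bar X-\xa))^2\,1_\Omega\bigr]\le Cv\,(1+d|\eta|^2)/N$.
\item[(c)] $E|f^\T P^Nf-v|\le Cv\,(N^{-1/2}+d/N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $v=1$. Let $\Omega=\{|\hat\Sigma_o-I|\le\frac12\}$. This event contains $\Omega_0$ and does not depend on $f$ or the data.

We first estimate \eqref{eq:qvh} more precisely. Write $\delta_\star=\delta_\star(\theta)$. By Lemma \ref{lem:pathwise}(a) and (c), \eqref{eq:crude-o} and \eqref{eq:crude-g},
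\begin{align*}
\int_0^\theta P_g\tr F_o\,ds&\le\int_0^Tb_g\,db_o+\delta_o+6d(\delta_g+z_g^*),\\
\int_0^\theta F_g\tr P_o\,ds&\le\int_0^Tb_o\,db_g+d\,\delta_g+4Z(\delta_o+z_o^*).
\end{align*}
The two deterministic integrals add up to $b_o(T)b_g(T)=D$. By Lemma \ref{lem:moments} and the Cauchy--Schwarz inequality, the other terms have expectation at most $Cd\varepsilon$. For the cross term in \eqref{eq:qvh}, we have $|A_oA_g^\T|^2\le|P_o|P_g\le3Z/2$ and $|\Phi_o\Phi_g^\T|^2\le F_g\tr F_o$. Its integral is therefore at most $2\sqrt{3Z/2}\,\sqrt{24dZ}=12Z\sqrt d$. Consequently,
\begin{equation}\label{eq:hsharp}
\nu E|h(\theta)|^2\le D+C\sqrt d+Cd\varepsilon .
\end{equation}

On $\Omega_0$ we have $\theta=T$ and $|w|^2\le|h|^2(1+6|\hat\Sigma_o-I|)$. By Lemma \ref{lem:moments},
\[
E\bigl[|h(\theta)|^2|\hat\Sigma_o(\theta)-I|\bigr]\le C\varepsilon^3=Cd\varepsilon/\nu .
\]
On $\Omega\setminus\Omega_0$, we use $|w|^2\le2h^\T\hat\Sigma_o^{-1}h\le2\hat\Sigma_g\le2Z$, together with
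\[
E[Z1_{\Omega_0^c}]\le\|Z\|_2\,\PP(\Omega_0^c)^{1/2}\le C/\nu .
\]
Combining these estimates with \eqref{eq:hsharp} gives
\[
\nu E[|w|^21_\Omega]\le D+C\sqrt d+Cd\varepsilon .
\]
By Lemma \ref{lem:identity}, the mean square error given $\mathcal A$ and the data is $(w^\T\eta)^2+(1+|w|^2)/N$. Averaging over $\eta\sim N(0,I)$ gives (a). Using $(w^\T\eta)^2\le|w|^2|\eta|^2$ gives (b).

For (c), \eqref{eq:identity} yields
\[
|f^\T P^Nf-1|\le z_g^*+2|h(\theta)|^2+Z1_{\Omega_0^c},
\]
and Lemma \ref{lem:moments} applies.
\end{proof}

Because $\Omega$ does not depend on $f$, we may sum (a) or (b) over an eigenbasis of any positive definite matrix $A$. The same bounds then hold for $|\bar X-\xa|_A^2$, with $\tr(A\Pa)$ in place of $v$. The proof does not invert $B$ or $Q_i$. It therefore also covers strong-constraint problems, where $Q_i=0$, for every $f$ with $v>0$.

\section{Optimality among adjoint-free methods}\label{sec:lower}

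\begin{definition}
An \emph{adjoint-free algorithm with budget $n$} is given $f$, the data, and all parameters of the linear system except $M_1,\dots,M_k$. It may make at most $n$ calls $(i,x)\mapsto M_ix$, in any order and at any vectors. The calls may be randomized and may depend measurably on everything seen so far. Other computation is unrestricted. The algorithm returns a number $\hat f$, and its \emph{risk} is
\[
E\min\Bigl\{1,\frac{(\hat f-f^\T\xa)^2}{v}\Bigr\},
\]
where the data are drawn from the system. The \emph{minimax risk} $\mathcal R(k,N,\bar D)$ is the infimum, over algorithms with budget $kN$, of the supremum of the risk over all $f$ and all systems with $k$ steps and $D\le\bar D$.
\end{definition}

The EnKS with $N$ members has budget $kN$. A competitor may restart the model at any time and spend its calls on whichever steps it finds difficult. The construction below makes every step necessary.

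\begin{theorem}\label{thm:lower}
Let $k,N\ge1$, $\bar D\ge1$ and $p=\lfloor\bar D\rfloor$. Then
\[
\mathcal R(k,N,\bar D)\ge\frac{p^2}{(p+2)(N+4p)} .
\]
If the systems are restricted to any fixed state dimension $m\ge C(N+\bar D)$, the minimax risk is still at least $c\min\{1,\bar D/N\}$.
\end{theorem}

\begin{proof}
\emph{Step 1. The systems.} Let $n>N+p$. The state is $(\xi,z)\in\R^n\times\R^{p+1}$, and
\[
M_i(\xi,z)=(\xi,\;z+G_i\xi),\qquad G=\sum_{i=1}^kG_i=\begin{bmatrix}O\\a^\T\end{bmatrix},\qquad O\in\R^{p\times n}.
\]
Take $\xb=0$, $\mu_i=0$, $B=\operatorname{diag}(I_n,\sigma^2I)$, $Q_i=\sigma^2I$ and $R_i=\sigma^2I$. Let $H_i=0$ for $i<k$, so that the earlier data are independent noise, which we regard as part of the algorithm's random seed. At time $k$, the first $p$ coordinates of $z$ are observed, and the last coordinate is the quantity of interest. Thus $D\le p$.

We bound the average risk under a prior. Let $O$ and $u\in\R^n$ have standard Gaussian entries, and let $\beta\sim N(0,s^2I_p)$. Let $\Theta_1,\dots,\Theta_k$ be $(p+1)\times n$ matrices with $N(0,L^2)$ entries, and let $\bar\Theta$ be their average. All these variables are independent. Set
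\[
a=O^\T\beta+u,\qquad G_i=G/k+\Theta_i-\bar\Theta .
\]

It suffices to treat $\sigma=0$. Indeed, for almost every choice of the $G_i$, the joint covariance of $Y_k$ and the quantity of interest has a nonsingular limit as $\sigma\to0$. So the law of $Y_k$ converges in total variation, and $v$ and the coefficients of $f^\T\xa$ converge. The loss is bounded and uniformly continuous, and the answers to calls do not involve $\sigma$. Hence the risks converge uniformly over algorithms. Dominated convergence gives the same for their prior averages.

For $\sigma=0$, the data are $y=O\xi$ with $\xi\sim N(0,I_n)$. With $O^+$ the pseudoinverse,
\[
f^\T\xa=\beta^\T y+u^\T O^+y,\qquad v=|(I-O^+O)u|^2\le|u|^2 .
\]
Here $E(u^\T O^+y)^2=p$. For $0<\kappa<\frac12$, we have $\PP(|u|^2>(1+\kappa)n)\le2/(\kappa^2n)$ and $(x-x')^2\ge(1-\kappa)x^2-x'^2/\kappa$. The average risk is therefore at least
\begin{equation}\label{eq:reduce}
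(1-2\kappa)\mathcal R_0-\frac{p+2}{\kappa^2n},\qquad\text{where}\quad
\mathcal R_0=E\min\Bigl\{1,\frac{(\hat f-\beta^\T y)^2}n\Bigr\}.
\end{equation}

\emph{Step 2. One step is called at most $N$ times.} Let $\mathcal E_i$ be the event that $i$ is the smallest index for which $M_i$ is called at most $N$ times. The events $\mathcal E_1,\dots,\mathcal E_k$ form a partition.

Fix $i$. The family $(G_j)_{j\ne i}$ is equivalent to its sum together with its deviations from its own average. The deviations are independent of $G$ and of the sum. The sum is a multiple of
\begin{equation}\label{eq:noisy}
G+L'\Theta',\qquad L'^2=L^2k/(k-1)\ge L^2,
\end{equation}
where $\Theta'$ is standard Gaussian and independent of $G$. If $k=1$, the family is empty, and we put $L'=\infty$. Given this family, a call to $M_i$ amounts to a measurement $Gx$, where $x$ is the first component of the input.

Let $\mathcal W_i\subset\R^n$ be spanned by $\xi$ and by the vectors $x$ in the first $N$ calls to $M_i$, or in all of them if there are fewer. Let $\Pi_i$ be the orthogonal projection onto $\mathcal W_i$, so that $\operatorname{rank}\Pi_i\le N+1$. Let $\mathcal F_i$ be generated by the seed, $\xi$, $(G_j)_{j\ne i}$, $\Pi_i$ and $G\Pi_i$. From this information, the algorithm can be simulated until it stops or makes call $N+1$ to $M_i$. Hence $\mathcal E_i\in\mathcal F_i$, and $\hat f$ is $\mathcal F_i$-measurable on $\mathcal E_i$. Put $\Pi=\Pi_i$ on $\mathcal E_i$, and put $o=O^\T y/|y|$.

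\emph{Step 3. The calls capture little of $o$.} Given $\beta$, the columns of $G$ in any orthonormal basis are independent and $N(0,\Sigma_\beta)$, where
\[
\Sigma_\beta=\begin{bmatrix}I&\beta\\\beta^\T&1+|\beta|^2\end{bmatrix}.
\]
Apply Lemma \ref{lem:adaptive}. Given $\beta$ and $\mathcal F_i$, the columns of $G$ in an orthonormal basis of $\mathcal W_i^\perp$ have been observed only through \eqref{eq:noisy}. Their conditional covariance is
\[
(\Sigma_\beta^{-1}+L'^{-2}I)^{-1}\succeq(1-|\Sigma_\beta|/L^2)\,\Sigma_\beta .
\]
Since $y$ is $\mathcal F_i$-measurable,
\[
E\bigl[|(I-\Pi_i)o|^2\bigm|\beta,\mathcal F_i\bigr]\ge n-N-1-n|\Sigma_\beta|/L^2 .
\]
On the other hand, $O$ restricted to $\xi^\perp$ is independent of $y$ given $\xi$. Therefore
\[
E|o|^2=E\bigl(|y|^2/|\xi|^2\bigr)+n-1=p+n-1 .
\]
Multiply the conditional bound by $1_{\mathcal E_i}$, take expectations, sum over $i$, and subtract the result from $E|o|^2$. This gives
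\begin{equation}\label{eq:capture}
E|\Pi o|^2\le N+p+nE|\Sigma_\beta|/L^2 .
\end{equation}

\emph{Step 4. The remaining uncertainty.} Write $\beta=b\,y/|y|+\beta'$ with $\beta'\perp y$, and condition on $O$, $\xi$ and $\beta'$. Then $b\sim N(0,s^2)$, the unknown part of $a$ is $bo+u$, and the unknown part of $\beta^\T y$ is $b|y|$. The $\sigma$-field $\mathcal F_i$ reveals $bo+u$ exactly on $\mathcal W_i$, and with added noise of variance $L'^2$ on $\mathcal W_i^\perp$. By Lemma \ref{lem:adaptive}, the conditional law of $b$ is Gaussian with precision
\[
s^{-2}+|\Pi_io|^2+\frac{|(I-\Pi_i)o|^2}{1+L'^2}.
\]
On $\mathcal E_i$, this is at most $\lambda=s^{-2}+|\Pi o|^2+|o|^2/L^2$.

For a Gaussian variable, the expected capped square deviation from a constant is smallest at the mean. If $\gamma\sim N(0,1)$ and $t>0$, the Cauchy--Schwarz inequality gives
\[
E\min\{1,t\gamma^2\}\ge E\frac{t\gamma^2}{1+t\gamma^2}\ge\frac t{1+3t}.
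\]
Put $q=|y|^2/n$. Summing over the events $\mathcal E_i$ and using the Cauchy--Schwarz inequality again,
\[
\mathcal R_0\ge E\frac q{\lambda+3q}\ge\frac{(E\sqrt q)^2}{E\lambda+3Eq}.
\]
The variable $q$ is a product of independent $\chi^2_p$ and $\chi^2_n/n$ variables. Thus $Eq=p$, and by H\"older's inequality
\[
(E\sqrt q)^2\ge\frac{(Eq)^3}{Eq^2}=\frac{p^2}{p+2}\cdot\frac n{n+2}.
\]
By \eqref{eq:capture}, $E\lambda\le N+p+o(1)$ as first $L\to\infty$ and then $s\to\infty$, uniformly over algorithms. So \eqref{eq:reduce} shows that the minimax risk in dimension $m=n+p+1$ is at least
\[
(1-2\kappa)\,\frac n{n+2}\cdot\frac{p^2}{(p+2)(N+4p)}-\frac{p+2}{\kappa^2n}.
\]
Letting $n\to\infty$ and then $\kappa\to0$ proves the first claim. Taking $\kappa=\frac14$ proves the second.
\end{proof}

\begin{corollary}\label{cor:minimax}
For all $k\ge1$, $N\ge2$ and $\bar D\ge1$,
\[
c\min\{1,\bar D/N\}\le\mathcal R(k,N,\bar D)\le C\min\{1,\bar D/N\}.
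\]
If $\bar D\le N$, then
\[
\Bigl|\frac N{\bar D}\,\mathcal R(k,N,\bar D)-1\Bigr|\le\frac C{\sqrt{\bar D}}+C\sqrt{\frac{\bar D}N}.
\]
Both statements also hold with $\mathcal R$ replaced by the worst-case risk of the EnKS with $N$ members.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem \ref{thm:lower}, since $p^2/(p+2)\ge\bar D-3$ and $p\ge\bar D/2$. If $N\ge C_0(\bar D+1)$, the upper bounds follow from Theorem \ref{thm:upper}(a), because $\Omega^c$ adds at most $3e^{-cN}\le C/N$ to the capped risk. Otherwise they hold because the risk is at most one.
\end{proof}

With $km$ calls, every $M_i$ can be recovered exactly. So in a fixed dimension $m\ge C\bar D$, the worst-case number of runs through the window needed for risk $\epsilon^2\le c$ is of order $\min\{m,\bar D/\epsilon^2\}$. If the adjoint is available, the systems in Theorem \ref{thm:lower} are solved exactly by $p+1$ backward runs, which recover $G$.

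\section{Variational data assimilation and 4DVAR}\label{sec:4dvar}

\subsection{The Levenberg--Marquardt method with the EnKS}

Now let $\mathcal M_i$ and $\mathcal H_i$ be continuously differentiable, and fix the data. Weak-constraint 4DVAR minimizes
\begin{equation}\label{eq:cost}
\mathcal J(x)=|x_0-\xb|_{B^{-1}}^2+\sum_{i=1}^k|x_i-\mathcal M_i(x_{i-1})-\mu_i|_{Q_i^{-1}}^2+\sum_{i=1}^k|y_i-\mathcal H_i(x_i)|_{R_i^{-1}}^2 .
\end{equation}
Fix $\gamma\ge0$. The LM step from $x$ linearizes the operators at $x$, adds the penalty $\gamma\sum_{i\geq1}|x_i'-x_i|^2$, and minimizes over $x'$. Call the result $\mathcal T(x)$. As in \cite{MBG,BGM}, $\mathcal T(x)$ is the smoothing mean of a linear system. If $\gamma>0$, this system includes an extra observation of each $X_i$, $i\ge1$, with value $x_i$ and error covariance $I/\gamma$. Let $D(x)$ be its total number of degrees of freedom for signal, and let $\Pa(x)$ be its posterior covariance.

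\begin{algorithm}[LM-EnKS]\label{alg:lm}
Given $x^0$, for $j=1,2,\dots$, let $x^j$ be the mean returned by Algorithm \ref{alg:enks}, with $N$ new members, for the linear system associated with $x^{j-1}$.
\end{algorithm}

\begin{corollary}\label{cor:LM}
Let $x^*$ minimize $\mathcal J$, let $A$ be positive definite, and let $\kappa<1$. Suppose that $|x^0-x^*|_A\le r$ and that, whenever $|x-x^*|_A\le r$,
\[
|\mathcal T(x)-x^*|_A\le\kappa|x-x^*|_A,\quad D(x)+1\le\bar d,\quad\mathcal J(x)\le\bar J,\quad\tr(A\Pa(x))\le\bar V .
\]
Let $N\ge C_0\bar d$, $0<\epsilon\le r$ and $j\ge1$. Then, with probability at least
\[
1-3je^{-cN}-\frac{Cj\,\bar V(1+\bar d\bar J)}{(1-\kappa)^2\epsilon^2N},
\]
we have $|x^l-x^*|_A\le\kappa^l|x^0-x^*|_A+\epsilon$ for all $l\le j$.
\end{corollary}

\begin{proof}
Condition on $x^{l-1}$, and suppose that it lies in the ball. For the associated linear system, $|\eta|^2$ is the minimum of the penalized linearized cost, so $|\eta|^2\le\mathcal J(x^{l-1})\le\bar J$. By Theorem \ref{thm:upper}(b) and Markov's inequality,
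\[
|x^l-\mathcal T(x^{l-1})|_A\le(1-\kappa)\epsilon
\]
except with conditional probability $3e^{-cN}+C\bar V(1+\bar d\bar J)/((1-\kappa)^2\epsilon^2N)$. When this inequality holds, $x^l$ lies in the ball as well. Induction and a union bound finish the proof.
\end{proof}

EnKS-4DVAR replaces the tangent operators in Algorithm \ref{alg:lm} by finite differences with step $\tau$. For operators with bounded continuous second derivatives and fixed $N$, its iterates converge in probability to those of Algorithm \ref{alg:lm} as $\tau\to0$ \cite{BGM}. The corollary thus holds for EnKS-4DVAR with $2\epsilon$ in the error bound and an arbitrarily small additional failure probability, once $\tau$ is small enough. We do not quantify $\tau$.

\subsection{The cost of nonlinearity}

Corollary \ref{cor:LM} involves the trace $\bar V$, which may be as large as the dimension. Such a dependence is unavoidable, even when only one coordinate of the minimizer is wanted.

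Take $k=1$, $\xb=\mu_1=0$, $B=Q_1=I_m$, $R_1=1$ and $y_1=3$. Observe the first coordinate of $X_1$, and let
\begin{equation}\label{eq:nonlinear}
\mathcal M_1(x)=(u^\T x,\;\varphi(x),\;0,\dots,0),\qquad|u|=1 .
\end{equation}
The unique minimizer of $\mathcal J$ is $x_0^*=u$, $x_1^*=(2,\varphi(u),0,\dots,0)$. For $\gamma=0$, every linearization has $D=2/3$, and the exact iteration reaches $x^*$ in two steps. We now allow an adjoint-free algorithm to call either $x\mapsto\mathcal M_1(x)$ or the tangent map $(x,w)\mapsto\mathcal M_1'(x)w$. Its task is to estimate $\varphi(u)$.

\begin{theorem}\label{thm:nonlinear}
Let $m\ge320$.
\begin{enumerate}
\item[(a)] For every algorithm with at most $m/8$ calls, there is a model \eqref{eq:nonlinear} on which its error is at least $c$ with probability at least $1/3$. In this model $\varphi$ is smooth, $|\varphi'|\le\frac14$ and $|\varphi''|\le1$.
\item[(b)] For every $\ell\ge2$, there are $c_\ell,C_\ell>0$ with the following property. For every algorithm with at most $c_\ell m^{1-1/\ell}$ calls, there is a model \eqref{eq:nonlinear} on which its error is at least $1/4$ with probability at least $1/3$. In this model $\varphi$ is a homogeneous polynomial of degree $\ell$, and $|\varphi(x)|\le C_\ell|x|^\ell$.
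\end{enumerate}
\end{theorem}

\begin{proof}
Let $u$ be uniform on the sphere, and let $\vartheta$ be uniform on $\{0,1\}$. For each value of $\vartheta$, the priors below are invariant under orthogonal changes of the input variable. The answers to $n$ calls are determined by the restriction of $\mathcal M_1$ to an adaptively built subspace of dimension $l=2n$. By Lemma \ref{lem:rotation}, the output may be treated as a randomized function of the restriction to $\R^l\times\{0\}$. Let $u'$ consist of the first $l$ coordinates of $u$. Let $\pi$ be the total variation distance between the laws of the restriction under $\vartheta=0$ and $\vartheta=1$. Every test for $\vartheta$ errs with probability at least $(1-\pi)/2$.

(a) Fix a smooth $\psi$ with $\psi(0)=1$ and $\psi=0$ on $[\frac14,\infty)$. Let $\varphi(x)=\vartheta c_0\psi(|x-u|^2)$, with a universal $c_0>0$ small enough for the derivative bounds. The restriction does not depend on $\vartheta$ unless $|u'|^2>3/4$. Hence $\pi\le4l/(3m)\le1/3$. An estimate of $\varphi(u)=\vartheta c_0$ with error below $c_0/2$ identifies $\vartheta$, and the claim follows.

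(b) Let $\Upsilon$ be an independent tensor of order $\ell$ with standard Gaussian entries, and let
\[
\varphi(x)=m^{-1/2}\Upsilon(x,\dots,x)+\vartheta(u^\T x)^\ell .
\]
Given $u'$, the two hypotheses differ by a shift of Euclidean length $\sqrt m\,|u'|^\ell$ in the standard Gaussian entries of the restricted tensor. Therefore
\[
\pi\le\sqrt m\,E|u'|^\ell\le C_\ell'\sqrt m\,(l/m)^{\ell/2}\le0.1
\]
if $c_\ell$ is small. Also, $\varphi(u)-\vartheta\sim N(0,1/m)$, so $|\varphi(u)-\vartheta|\le1/4$ except with probability $16/m\le0.05$. A union bound over nets of the $\ell$ unit spheres bounds the multilinear norm of $\Upsilon$ by $(C_\ell-1)\sqrt m$, except with probability $0.05$. Thus, with probability at least $0.45-0.1>1/3$, the model satisfies the stated bound and the error is at least $1/4$.
\end{proof}

For the models in (a), with $\gamma=0$,
\[
|\mathcal T(x)-x^*|=|\varphi(x_0)+\varphi'(x_0)(u-x_0)-\varphi(u)|\le\tfrac12|x-x^*| .
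\]
So Corollary \ref{cor:LM} applies with $A=I$, $x^0=0$, $r=3$, universal $\kappa,\bar d,\bar J$, and $\bar V\le Cm$. It shows that LM-EnKS reaches any fixed accuracy on these models with $O(m)$ calls, which is the order of the lower bound. Exponents like those in (b) also arise in the estimation of explained variance from few samples \cite{KV}.

\section{Conclusion}

For linear Gaussian systems, the total number $D$ of degrees of freedom for signal governs the cost of smoothing without an adjoint. An ensemble of size $C_0(D+1)$ controls the error of the EnKS with high probability, whatever the dimension, the window length or the dynamics. For the capped relative error and $D\ge1$, the EnKS is minimax optimal among adjoint-free algorithms up to a universal factor, and that factor tends to one when $1\ll D\ll N$. This is a worst-case statement. It means that a method can improve on the EnKS in this regime only by using structure beyond $D$, such as spatial locality or a short memory. For nonlinear models, a small $D$ is not enough, and the cost can be proportional to the state dimension even when the exact iteration ends in two steps.

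Several questions remain. We have not determined the exact risk when $N/D$ stays bounded, nor removed the exceptional event from the mean square bounds. It would also be useful to identify the nonlinear models for which the trace in Corollary \ref{cor:LM} can be replaced by a smaller quantity.

\begin{thebibliography}{99}

\bibitem{ABS} O.~Al-Ghattas, J.~Bao, and D.~Sanz-Alonso, \emph{Ensemble Kalman filters with resampling}, SIAM/ASA J. Uncertain. Quantif., 12 (2024).

\bibitem{AS} O.~Al-Ghattas and D.~Sanz-Alonso, \emph{Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization}, Inf. Inference, 13 (2024).

\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Filtering}, Prentice-Hall, 1979.

\bibitem{BGM} E.~Bergou, S.~Gratton, and J.~Mandel, \emph{On the convergence of a non-linear ensemble Kalman smoother}, arXiv:1411.4608, 2014.

\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth, \emph{The gradient complexity of linear regression}, in Proc. Conference on Learning Theory, 2020.

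\bibitem{CG} O.~Catoni and I.~Giulini, \emph{Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression}, arXiv:1712.02747, 2017.

\bibitem{CSW} X.~Cheng, D.~Sanz-Alonso, and N.~Waniorek, \emph{Time-uniform accuracy of ensemble Kalman filters with localization}, arXiv:2609.23927, 2026.

\bibitem{DNR} P.~Del Moral, B.~Nasri, and B.~R\'emillard, \emph{Fluctuations and long-time stability of multivariate ensemble Kalman filters}, arXiv:2601.17392, 2026.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.

\bibitem{EvL} G.~Evensen and P.~J. van Leeuwen, \emph{An ensemble Kalman smoother for nonlinear dynamics}, Mon. Weather Rev., 128 (2000), pp.~1852--1867.

\bibitem{HHT} D.~Halikias, M.~E. Hochstenbach, and A.~Townsend, \emph{Transpose-free linear algebra}, arXiv:2606.01335, 2026.

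\bibitem{HO} D.~Hotta and Y.~Ota, \emph{What limits the number of observations that can be effectively assimilated by EnKF?}, arXiv:2006.00517, 2020.

\bibitem{KV} W.~Kong and G.~Valiant, \emph{Estimating learnability in the sublinear data regime}, in Advances in Neural Information Processing Systems, 2018.

\bibitem{KM} E.~Kwiatkowski and J.~Mandel, \emph{Convergence of the square root ensemble Kalman filter in the large ensemble limit}, SIAM/ASA J. Uncertain. Quantif., 3 (2015), pp.~1--17.

\bibitem{KS} R.~Kyng and S.~Sachdeva, \emph{Approximate Gaussian elimination for Laplacians: fast, sparse, and simple}, in Proc. IEEE Symposium on Foundations of Computer Science, 2016.

\bibitem{LMT} F.~Le Gland, V.~Monbet, and V.-D. Tran, \emph{Large sample asymptotics for the ensemble Kalman filter}, in The Oxford Handbook of Nonlinear Filtering, Oxford University Press, 2011, pp.~598--631.

\bibitem{MBG} J.~Mandel, E.~Bergou, and S.~Gratton, \emph{4DVAR by ensemble Kalman smoother}, arXiv:1304.5271, 2013.

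\bibitem{MCB} J.~Mandel, L.~Cobb, and J.~D. Beezley, \emph{On the convergence of the ensemble Kalman filter}, Appl. Math., 56 (2011), pp.~533--541.

\bibitem{MR} C.~Marinelli and M.~R\"ockner, \emph{On the maximal inequalities of Burkholder, Davis and Gundy}, Expo. Math., 34 (2016), pp.~1--26.

\bibitem{Mo} J.~Mourtada, \emph{Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices}, Ann. Statist., 50 (2022), pp.~2157--2178.

\bibitem{RBMM} M.~Ramgraber, R.~Baptista, D.~McLaughlin, and Y.~Marzouk, \emph{Ensemble transport smoothing. Part I: Unified framework}, arXiv:2210.17000, 2022.

\bibitem{TWW} J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski, \emph{Information-Based Complexity}, Academic Press, 1988.

\bibitem{Zh} N.~Zhivotovskiy, \emph{Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle}, Electron. J. Probab., 29 (2024).

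\end{thebibliography}

\end{document}
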